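\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\title{Consensus of Nonlinear Multi-Agent Systems With Mismatched Disturbances and Unknown High-Frequency Gains:\\ An Exact Solvability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when strict-feedback agents of a common order $m\geq2$, with smooth nonlinearities and nonzero constant gains, can reach asymptotic output consensus with bounded states and inputs. The disturbances are mismatched and are bounded together with their first $\nu$ derivatives. If $\nu<m-1$, some disturbances make the objective unattainable, contrary to an earlier claim. We therefore ask whether a causal controller can succeed for every disturbance that admits a bounded trajectory in exact consensus. The answer is yes if and only if $r^*+\nu\geq m-2$, where $r^*$ is the number of leading equations that affine triangular coordinates bring to a common output-injection form. If the inequality fails, so does every causal controller, even a centralized one that knows the model and measures the disturbances. If it holds, one model-free distributed algorithm succeeds on every fixed directed graph with a spanning tree. Each agent uses its own state, its neighbors' outputs, a distinct label, a common clock, and gains that grow with time.
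\end{abstract}

\section{Introduction}
A standard goal in the control of uncertain multi-agent systems is to make the outputs agree asymptotically while states and inputs stay bounded. For agents whose high-frequency gains have unknown signs, designs based on Nussbaum functions \cite{nussbaum} achieve this for identical signs \cite{chen} and for non-identical signs \cite{wang19}.

Persistent disturbances that enter outside the input channel are harder to handle. Sliding-mode and disturbance-observer designs reject them exactly, given enough bounded derivatives and prior information on the plant \cite{estrada,wanglilam}. For disturbances that are merely bounded, the protocols of \cite{stoorvogel} bring identical, known linear agents within a prescribed positive tolerance. Funnel coupling synchronizes unknown heterogeneous agents asymptotically when the relative degree is one \cite{edge}. Wang, Wang, Ding, and Ji \cite{source} posed the problem in a much more general form. Their agents are strict-feedback systems of any order with several unknown gains, every equation carries a bounded disturbance, the graph is directed, and only outputs are exchanged. Their Theorem~1 asserts consensus with bounded signals for all such disturbances. Proposition~\ref{pro} below shows that no controller can deliver this. The question of when the problem can be solved therefore remains.

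This paper answers that question. The most one can ask of a controller is that it succeed whenever success is possible in hindsight. For disturbances with $\nu$ bounded derivatives, the results are as follows. (i) A causal controller can succeed for every disturbance that admits a bounded trajectory in exact consensus if and only if $r^*+\nu\geq m-2$. Here $m$ is the order and $r^*$ measures how much output-injection structure, in the sense of \cite{krener}, the agents share. For merely bounded disturbances the condition always holds at order two, and at order three it requires the agents' first nonlinearities to differ by affine functions. (ii) The condition is necessary even for centralized controllers that know the model and measure the disturbances. Unlike the common internal model of \cite{wieland}, the required structure cannot be supplied by the controller. (iii) The condition is sufficient for a single distributed algorithm that knows neither the nonlinearities, the gains, their signs, $\nu$, $r^*$, nor the graph beyond each agent's own weights. The algorithm needs a spanning tree, a common clock, and distinct labels. It covers disturbances under which no agent can track any reference with bounded derivatives, and which are thus beyond the reference-generator architecture of \cite{source}. We know of no earlier necessary and sufficient condition for this problem.

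Several tools in the algorithm are borrowed. Searching a countable family of controllers goes back to \cite{martensson,fu}. Lemma~\ref{funnel} combines the recursive design of \cite{bech} with the sign-free funnel gain of \cite{bir}, and exact convergence through growing gains appears in \cite{leetrenn,bir}. Lemma~\ref{loop} is a time-varying version of the compensators in \cite{seo,grip}. The use of a weighted average of strongly coupled agents follows the idea of \cite{leeshim}.

\emph{Notation:} $|\cdot|$ is the maximum norm and $\|\cdot\|$ is its essential supremum over the time interval under discussion. $W^\nu$ stands for the Sobolev space $W^{\nu,\infty}[0,\infty)$. Thus $W^0$ consists of the bounded measurable functions and $W^1$ of the bounded Lipschitz functions. The unit vectors of $\mathbb{R}^m$ are $b_1,\dots,b_m$, and $A$ is the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere.

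\section{Preliminaries and problem statement}
\subsection{Graph Theory}
The agents are the nodes $1,\dots,n$ of a fixed directed graph. Its weight $a_{ij}$ is positive if agent $i$ measures the output $y_j$ of a neighbor $j\neq i$, and is zero otherwise. The Laplacian $L$ is defined by
\[
e_i=(Ly)_i=\sum_{j=1}^na_{ij}(y_i-y_j).
\]
Order the strongly connected components $\Cc_1,\Cc_2,\dots$ so that information passes only from earlier to later ones, and let $L_\Cc$ be the principal block of $L$ belonging to $\Cc$. We use the following standard facts about graphs with a spanning tree \cite{ren}. Zero is a simple eigenvalue of $L_{\Cc_1}$, with a positive left eigenvector $\pi$ whose entries sum to one. All other eigenvalues of all blocks have positive real parts. Hence, for $\Uc=\Cc_1\cup\dots\cup\Cc_p$ and some constant $C$,
\begin{equation}\label{graph}
\max_{i,j\in\Uc}|y_i-y_j|\leq C\max_{i\in\Uc}|e_i|.
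\end{equation}

\subsection{Problem Statement}
Let $n,m\geq2$. Agent $i$ obeys
\begin{equation}\label{agent}
\dot x_{i,\ell}=g_{i,\ell}x_{i,\ell+1}+f_{i,\ell}(\bar x_{i,\ell})+\tau_{i,\ell}(t),\qquad \ell=1,\dots,m,
\end{equation}
where $\bar x_{i,\ell}=[x_{i,1},\dots,x_{i,\ell}]^T$. Its state is $x_i=\bar x_{i,m}$, its input is $u_i=x_{i,m+1}$, and its output is $y_i=x_{i,1}$.

\begin{Asu}\label{asu}
The gains $g_{i,\ell}$ are nonzero constants, the functions $f_{i,\ell}$ are smooth, and $\tau=(\tau_{i,\ell})\in W^\nu$ for an integer $\nu\geq0$.
\end{Asu}

The setting of \cite{source} is the case $\nu=0$ with linearly parameterized $f_{i,\ell}$. A \emph{bounded trajectory} is a solution $(x,u)$ of (\ref{agent}) on $[0,\infty)$, from any initial state, with $x$ and $u$ bounded. The \emph{control objective} is to produce a bounded trajectory with $y_i-y_j\to0$ for all $i,j$. A \emph{causal controller} is any map from $\tau$ to a locally bounded input $u$ such that $u$ on $[0,t]$ depends only on $\tau$ on $[0,t]$. The map may depend on the model and the initial state, so it includes every well-posed feedback law.

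Fix a \emph{rate} $\psi$, that is, a positive nonincreasing $C^1$ function with $\psi(0)=1$, $\psi(t)\to0$, and $|\dot\psi|\leq c_\psi\psi$ for some constant $c_\psi$. Examples are $e^{-ct}$ with $c>0$ and $1/\log(e+t)$.

\begin{Def}
A disturbance is \emph{exactly feasible} if it admits a bounded trajectory with $y_i\equiv y_j$ for all $i,j$. It is \emph{$\psi$-feasible} if it admits one with $y_i-y_j=O(\psi)$ for all $i,j$.
\end{Def}

\begin{Def}\label{depth}
The \emph{common depth} $r^*$ is the largest $r\in\{0,\dots,m-1\}$ with the following property. There are coordinates $\xi_i=J_ix_i+\xi_i^0$, with $J_i$ constant, invertible and lower triangular, $\xi_i^0$ constant, and $\xi_{i,1}=y_i$, in which
\begin{equation}\label{common}
\dot\xi_{i,\ell}=\xi_{i,\ell+1}+\kappa_\ell(y_i)+(J_i\tau_i)_\ell,\qquad \ell=1,\dots,r,
\end{equation}
for smooth functions $\kappa_1,\dots,\kappa_r$ that do not depend on $i$.
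\end{Def}

For example, $r^*\geq1$ if and only if all differences $f_{i,1}-f_{j,1}$ are affine. The next lemma shows that smoothness of $\tau$ can take over where the common structure ends.

\begin{Lem}\label{normal}
Let $0\leq r=m-2-\nu\leq r^*$. Keep $\xi_{i,1},\dots,\xi_{i,r+1}$ from Definition~\ref{depth}, write $\dot\xi_{i,r+1}=\varphi_i(\bar x_{i,r+2})+(J_i\tau_i)_{r+1}$, and redefine $\xi_{i,r+2+j}=(d/dt)^j\varphi_i$ for $j=0,\dots,\nu$. Then $\xi_i=\Phi_i(t,x_i)$ with $\Phi_i(t,\cdot)$ a diffeomorphism, and
\begin{equation}\label{nf}
\dot\xi_i=A\xi_i+\kappa(y_i)+d_i(t)+b_m\big(g_iu_i+\gamma_i(t,x_i)\big).
\end{equation}
Here $g_i\neq0$ is constant, $\kappa=[\kappa_1,\dots,\kappa_r,0,\dots,0]^T$, and $d_i$ consists of the first $r+1$ entries of $J_i\tau_i$ followed by zeros. The maps $\Phi_i$, $\Phi_i^{-1}$, $\gamma_i$ are bounded and Lipschitz in the state on bounded sets, uniformly in $t$. Moreover, suppose that a smooth function $\Delta(\bar x_{i,r+2})$ and its partial derivatives up to order $\nu+1$ are bounded by $\eta$ on $|x_i|\leq R$. Then on that set its time derivatives satisfy
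\begin{equation}\label{Delta}
|\Delta^{(j)}|\leq C_R\eta\quad(0\leq j\leq\nu),\qquad|\Delta^{(\nu+1)}|\leq C_R\eta(1+|u_i|),
\end{equation}
with $C_R$ independent of $\Delta$.
\end{Lem}

\textit{Proof.} Each differentiation along (\ref{agent}) brings in one more state and one more derivative of $\tau_i$. By induction, for $j\leq\nu+1$, $(d/dt)^j\varphi_i$ is a nonzero constant times $x_{i,r+2+j}$ plus a smooth function of $\bar x_{i,r+1+j}$ and $\tau_i,\dots,\tau_i^{(j-1)}$. Since $r+2+\nu=m$, the input first appears at $j=\nu+1$. This gives (\ref{nf}), and $\Phi_i$ is inverted one coordinate at a time. The same differentiations applied to $\Delta$ give expressions that are linear in its partial derivatives, with $u_i$ entering affinely at the last step only. This gives (\ref{Delta}). \hfill$\blacksquare$

The negative results use a train of short bursts. Let $\nu\leq m-2$ and fix a nonzero $\beta\in C_c^\infty(0,1)$. Let $\chi$ be the multiple of $\beta^{(2m)}$ with $\int\beta\chi=1$, which exists because $\int\beta\beta^{(2m)}=\pm\int(\beta^{(m)})^2$. Put $t_k=2k$ for $k\geq1$, and let $\delta_k\in\{1,1/2,1/3,\dots\}$ take each of these values infinitely often. For $0<\alpha\leq1$ define
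\begin{equation}\label{burst}
\varpi(t)=\alpha\sum_{k\geq1}\delta_k^{\nu+1}\beta\Big(\frac{t-t_k}{\delta_k}\Big),\qquad I_k[w]=\int_0^1w(t_k+\delta_ks)\chi(s)\,ds.
\end{equation}
The function $\varpi$ is smooth and its $W^{\nu+1}$ norm is $O(\alpha)$. As $\chi$ annihilates polynomials of degree below $2m$, Taylor's formula gives
\begin{equation}\label{test}
I_k[\varpi]=\alpha\delta_k^{\nu+1},\qquad|I_k[w]|\leq C\delta_k^{\nu+2}\operatorname*{ess\,sup}_{[t_k,t_k+\delta_k]}|w^{(\nu+2)}|.
\end{equation}

\begin{Pro}\label{pro}
For any agents (\ref{agent}), every $\tau\in W^{m-1}$ is exactly feasible. On the other hand, there are smooth disturbances of arbitrarily small $W^{m-2}$ norm for which no bounded trajectory satisfies $y_1-y_2\to0$.
\end{Pro}

\textit{Proof.} For the first claim, set $y_i=0$ and solve (\ref{agent}) successively for $x_{i,2},\dots,x_{i,m+1}$. This gives $x_{i,\ell+1}\in W^{m-\ell}$. For the second, take $\nu=m-2$, $\tau_{1,1}=\dot\varpi$, and all other disturbances zero. Lemma~\ref{normal} with $r=0$ shows that $y_1-y_2-\varpi\in W^m$ on every bounded trajectory. By (\ref{test}),
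\[
|I_k[y_1-y_2]|\geq\alpha\delta_k^{m-1}-C\delta_k^m,
\]
where $C$ depends on the trajectory but not on $k$. The right-hand side takes some fixed positive value infinitely often, so $y_1-y_2\not\to0$. \hfill$\blacksquare$

\begin{Rem}
It follows that the two conclusions of \cite[Th.~1]{source} cannot both hold for all bounded disturbances when $m\geq2$. The proof there bounds the first virtual control and treats the later ones, including the input, by analogy. The later ones contain derivatives of $\tanh(z/\varepsilon(t))$ with $\varepsilon$ integrable, and these have no bound uniform in time.
\end{Rem}

\section{Consensus algorithm design and main result}
The algorithm has two building blocks. The first steers one coordinate of an agent without any model knowledge. Let $N(\sigma)=\frac{\sigma}{1-\sigma^2}\cos\frac{\sigma}{1-\sigma^2}$ on $(-1,1)$, and let $x^{\rm ref}$ be bounded and Lipschitz with $x^{\rm ref}(t_0)=x_{i,\ell}(t_0)$. To \emph{steer $x_{i,\ell}$ along $x^{\rm ref}$} from time $t_0$ means to apply
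\begin{equation}\label{steer}
\sigma_\ell=x_{i,\ell}-x^{\rm ref},\qquad\sigma_{p+1}=x_{i,p+1}-x_{i,p+1}(t_0)-N(\sigma_p)\quad(\ell\leq p<m),\qquad u_i=N(\sigma_m).
\end{equation}

\begin{Lem}\label{funnel}
On any interval of existence $[t_0,t_1)$ on which $x_{i,1},\dots,x_{i,\ell-1}$ are bounded, the variables $\sigma_\ell,\dots,\sigma_m$ stay in a compact subset of $(-1,1)$, and $x_i$ and $u_i$ are bounded.
\end{Lem}

\textit{Proof.} All $\sigma_p$ start at zero and satisfy $|\sigma_p|<1$ while the solution exists. Suppose that $\sigma_\ell,\dots,\sigma_{p-1}$ stay in a compact subset of $(-1,1)$ and have bounded derivatives, which is vacuous for $p=\ell$. Then $\bar x_{i,p}$ is bounded and $|\dot\sigma_p-g_{i,p}N(\sigma_p)|\leq C$ for some $C$. Near each of $\pm1$, $N$ is unbounded above and below. So there are $\sigma^-<0<\sigma^+$ with $g_{i,p}N(\sigma^-)>C$ and $g_{i,p}N(\sigma^+)<-C$. Hence $\sigma_p$ stays in $[\sigma^-,\sigma^+]$ and has a bounded derivative. Induction on $p$ completes the proof. \hfill$\blacksquare$

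The second block is a linear \emph{compensator} $\K$ of order $q$. It is specified by rational matrices $F\in\mathbb{Q}^{q\times q}$, $G\in\mathbb{Q}^{q\times1}$, $H\in\mathbb{Q}^{1\times q}$ and a rational gain $\lambda_0\geq1$. Started at time $T$, it acts on a scalar signal $w$ by
\begin{equation}\label{comp}
\dot z=\lambda\big(Fz+Gw/\psi_T\big),\qquad z(T)=0,\qquad\K[w]=\lambda_0^qHz,
\end{equation}
where $\psi_T(t)=\psi(t-T)$ and $\lambda=\lambda_0\psi_T^{-1/q}$. Note that $\psi_T\lambda^q=\lambda_0^q$ and $\psi\leq\psi_T\leq e^{c_\psi T}\psi$. On vector signals, $\K$ acts entrywise.

\begin{Lem}\label{loop}
Let $q\geq1$, and let $\mathcal W$ be an invariant subspace of a real matrix $M$ on which all eigenvalues have positive real parts. There are rational $F,G,H$ and a constant $\Gamma\geq1$ such that the following holds for all $\lambda_0\geq\Gamma$ and $T\leq T'$. If $\mathcal W$-valued signals satisfy
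\[
\dot\varepsilon_\ell=\varepsilon_{\ell+1}+p_\ell\quad(1\leq\ell\leq q),\qquad\varepsilon_{q+1}=\K[M\varepsilon_1+p_0]
\]
on $[T,T']$, then $E=(E_1,\dots,E_q)$, with $E_\ell=\varepsilon_\ell/(\psi_T\lambda^{\ell-1})$, satisfies
\begin{equation}\label{gain}
\|E\|+\|z\|\leq\Gamma\Big(|E(T)|+\max_{0\leq\ell\leq q}\big\|p_\ell/(\psi_T\lambda^\ell)\big\|\Big).
\end{equation}
\end{Lem}

\textit{Proof.} Let $(F,G,H)$ be a companion realization of $-a(s+1)^{q-1}/(\vartheta s+1)^q$. With $E_{q+1}=Hz$,
\[
\dot E_\ell=\lambda\Big(E_{\ell+1}+\frac{p_\ell}{\psi_T\lambda^\ell}\Big)-\Big(1-\frac{\ell-1}{q}\Big)\frac{\dot\psi_T}{\psi_T}E_\ell,\qquad\dot z=\lambda\Big(Fz+G\Big(ME_1+\frac{p_0}{\psi_T}\Big)\Big).
\]
In the time variable $\int\lambda\,dt$, this is a time-invariant system on $\mathcal W^{2q}$, forced by the terms in (\ref{gain}) and by a term of size at most $c_\psi|E|/\lambda_0$. Its eigenvalues are the roots of
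\[
s^q(\vartheta s+1)^q+a\varsigma(s+1)^{q-1},
\]
where $\varsigma$ ranges over the eigenvalues of $M$ on $\mathcal W$. For $\vartheta=0$ and $a\to\infty$, $q-1$ roots tend to $-1$ and the last is $-a\varsigma+O(1)$. Fix a rational $a$ for which all of them have negative real parts. As $\vartheta\downarrow0$, $q$ roots tend to these and the other $q$ equal $(-1+o(1))/\vartheta$. The system is therefore Hurwitz for a small rational $\vartheta$. Variation of constants gives (\ref{gain}) with some constant $\Gamma_0\geq1$ and the extra term $\Gamma_0c_\psi\|E\|/\lambda_0$. This term is absorbed by taking $\Gamma=2\Gamma_0\max\{1,c_\psi\}$. \hfill$\blacksquare$

A \emph{candidate} consists of the following data: a rational $h\in(0,1/2)$; integers $q\in\{1,\dots,m-1\}$ and $R\geq1$; a polynomial $P$ on $\mathbb{R}^m$ and an affine function $Q$ on $\mathbb{R}^{m+q}$, both with rational coefficients; a compensator $\K_1$ of order $m$; and a compensator $\K_2$ of order $q$ whose gain $\mu$ is at least $q/h$. There are countably many candidates. Fix a sequence of finite lists of candidates in which every finite list occurs infinitely often. In its $j$th \emph{trial}, agent $i$ uses the $i$th entry of the $j$th list, or a default candidate if that list is too short.

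The intervals $[k,k+1)$, $k=0,1,\dots$, are called \emph{epochs}. Every agent is declared to \emph{fail} at $t=0$, and every failure sends it to Step~1.

\noindent\textit{Step 1 (alarm):} After failing at $t_0\in[k,k+1)$, the agent steers $y_i$ along the polygonal line through the points $(t_0,y_i(t_0))$, $((t_0+k+1)/2,\,k+3)$, and $(k+1,0)$. It applies no test during this step, and it begins its next trial at time $k+1$.

\noindent\textit{Step 2 (reset):} Let the trial begin at time $k_0$. For $\ell=2,\dots,m$ in turn, the agent steers $x_{i,\ell}$ along the straight line from its current value $x^\circ$ to zero, taking time $h/(m(1+|x^\circ|))$. It then applies $u_i=0$ until $T=k_0+2h$. A coordinate is \emph{released} once its steering has ended, and $x_{i,1}$ is released from time $k_0$. The agent fails in this step if a released coordinate reaches magnitude $2$.

\noindent\textit{Step 3 (run):} From time $T$, with both compensators started at $T$, the agent applies
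\begin{equation}\label{run}
\dot v_{i,j}=v_{i,j+1}\quad(1\leq j<q),\qquad\dot v_{i,q}=Q(x_i,v_i)+\K_1[e_i],\qquad u_i=\K_2\big[P(x_i)-v_{i,1}\big].
\end{equation}
To initialize $v_i$, it interpolates $P(x_i(t))$ at the times $T-j/\mu$, $j=0,\dots,q-1$, by a polynomial of degree below $q$. The vector $v_i(T)$ consists of the derivatives of orders $0,\dots,q-1$ of this polynomial at $T$. Let $z_i$ and $\zeta_i$ be the states of $\K_1$ and $\K_2$. The agent fails as soon as the following test is violated:
\begin{equation}\label{guard}
\max\{|x_i|,|v_i|,|z_i|,|\zeta_i|,|e_i|/\psi_T\}<R.
\end{equation}

In Steps~2 and~3 the agent also fails at a time $t\in[k,k+1)$ if some neighbor has $|y_j(t)|\geq k+2$. This completes the design, which depends only on $m$, $\psi$, and the agent's own label and weights. The main result follows.

\begin{Thm}\label{main}
Consider $n\geq2$ agents (\ref{agent}) of order $m\geq2$ under Assumption~\ref{asu}, and let $r^*$ be their common depth. For every $\nu\geq0$ and every rate $\psi$, the following statements are equivalent.
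\begin{itemize}
\item[(i)] $r^*+\nu\geq m-2$.
\item[(ii)] For some initial state, some causal controller attains the control objective for every exactly feasible $\tau\in W^\nu$.
\item[(iii)] For every graph with a spanning tree, every initial state, and every $\psi$-feasible $\tau\in W^\nu$, the algorithm of Steps~1--3 makes finitely many trials, keeps all agent states, controller states, and inputs bounded, and yields $y_i-y_j=O(\psi)$ for all $i,j$.
\end{itemize}
If (i) is false, there is a random disturbance under which each causal controller misses the objective with probability one. Its realizations are smooth and exactly feasible, and their $W^\nu$ norm can be made arbitrarily small.
\end{Thm}

\textit{Proof.} The closed loop defines a causal controller, so (iii) implies (ii). Part~A proves the last assertion, and hence that (ii) implies (i). Part~B proves that (i) implies (iii).

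\medskip
\noindent\textbf{Part A.} Suppose that (i) is false, and put $\ell=r^*+1$, so that $\ell+\nu+2\leq m$. In the coordinates of Definition~\ref{depth} the agents again have the form (\ref{agent}), with disturbances $J_i\tau_i$. We work in these coordinates and call them $x$. The idea is that each burst can be absorbed only at certain places, and the past does not reveal where they are.

\textit{A1) A direction in which the agents differ.} Suppose first that some $\partial f_{i,\ell}/\partial x_{i,p}$ with $2\leq p\leq\ell$ is nonconstant. Take any $j\neq i$, and let $V\in\mathbb{R}^{nm}$ be the unit vector of the coordinate $x_{i,p}$.

Otherwise, each $f_{i,\ell}$ is a function $\phi_i(y_i)$ plus a linear function of $\bar x_{i,\ell}$. If all $\phi_i-\phi_j$ were affine, then $g_{i,\ell}x_{i,\ell+1}+f_{i,\ell}-\phi_1(y_i)$ would be affine in $x_i$. Using it as coordinate $\ell+1$ would extend (\ref{common}) to level $\ell$, contradicting the definition of $r^*$. So some $\phi_i'-\phi_j'$ is nonconstant. In this case let $V$ equal one in every output coordinate and zero elsewhere.

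In both cases define $U(x)=f_{i,\ell}(\bar x_{i,\ell})-f_{j,\ell}(\bar x_{j,\ell})$ and $S(x)=\nabla U(x)^TV$. For $\tau=0$, every smooth function $y^0$ determines a unique trajectory $(x^0,u^0)$ on which all outputs equal $y^0$. Each $x_i^0(t)$ is the image of $(y^0,\dots,(y^0)^{(m-1)})(t)$ under a diffeomorphism of $\mathbb{R}^m$. Hence there are polynomials $Y_0,Y_1$ such that the choices $y^0=Y_0$ and $y^0=Y_1$ give different values $S_0\neq S_1$ of $S(x^0(0))$.

\textit{A2) The disturbance.} Let $\iota_1,\iota_2,\dots$ be independent fair bits. Put $y^0(t)=Y_{\iota_k}(t-t_k)$ on $[t_k,t_k+1]$, and join the pieces by fixed smooth cutoffs. Every derivative of $x^0$ and $u^0$ is then bounded, uniformly in the bits. Let $\mathcal F$ be the right-hand side of (\ref{agent}) with $u=0$ and $\tau=0$, and set
\[
x^*=x^0+\varpi V,\qquad\tau=\dot\varpi V-\mathcal F(x^0+\varpi V)+\mathcal F(x^0).
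\]
Then $(x^*,u^0)$ is a bounded trajectory with equal outputs, so $\tau$ is exactly feasible. Also, $\tau$ is smooth with $W^\nu$ norm $O(\alpha)$, it vanishes between bursts, and on the $k$th burst it depends on the bit $\iota_k$ only.

Fix a causal controller and an initial state, and let $x$ be the resulting state, set to zero from its escape time on if it escapes. Then $x(t_k)$ is a function of $\iota_1,\dots,\iota_{k-1}$. Conditionally on these bits, the event
\begin{equation}\label{miss}
|S(x(t_k))-S(x^0(t_k))|\geq|S_0-S_1|/2
\end{equation}
has probability at least $1/2$. Therefore, with probability one, for every $\delta\in\{1,1/2,\dots\}$ there are infinitely many $k$ with $\delta_k=\delta$ for which (\ref{miss}) holds. Fix such a realization and suppose that $(x,u)$ is a bounded trajectory. We show that $y_i-y_j\not\to0$. Constants below may depend on this trajectory but not on $k$.

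\textit{A3) The effect of a burst.} On any bounded trajectory, induction on $a=1,\dots,\nu+1$ in (\ref{agent}) shows that the coordinates of index at most $m+1-a$ lie in $W^a$. The disturbance cancels in the equation for $\tilde x=x-x^*$. So the coordinates of $\tilde x$ of index at most $m-\nu-1$ lie in $W^{\nu+2}$, and these include all indices up to $\ell+1$.

Put $D_p=\tilde x_{i,p}-\tilde x_{j,p}$ and $Z=x^0+\tilde x=x-\varpi V$. Then
\[
\dot D_\ell=\big[g_{i,\ell}\tilde x_{i,\ell+1}-g_{j,\ell}\tilde x_{j,\ell+1}+U(Z)-U(x^0)\big]+\varpi\int_0^1\big(S(Z+s\varpi V)-S(x^0+s\varpi V)\big)ds.
\]
The bracket lies in $W^{\nu+2}$. On the $k$th burst the integral equals $S(x(t_k))-S(x^0(t_k))+O(\delta_k)$. By (\ref{test}),
\begin{equation}\label{lower}
I_k[\dot D_\ell]=\alpha\delta_k^{\nu+1}\big(S(x(t_k))-S(x^0(t_k))\big)+O(\delta_k^{\nu+2}).
\end{equation}
On the other hand, $y_i^*=y_j^*$ and (\ref{common}) give $D_1=y_i-y_j$ and $\dot D_p=D_{p+1}+\kappa_p(y_i)-\kappa_p(y_j)$ for $p<\ell$. Integrating by parts $\ell$ times yields
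\begin{equation}\label{upper}
|I_k[\dot D_\ell]|\leq C\delta_k^{-\ell}\sup_{[t_k,t_k+\delta_k]}|y_i-y_j|.
\end{equation}
Choose $\delta$ so small that, for $\delta_k=\delta$, the remainder in (\ref{lower}) is below $\alpha\delta^{\nu+1}|S_0-S_1|/4$. By (\ref{miss})--(\ref{upper}), $|y_i-y_j|$ exceeds a fixed positive number on infinitely many bursts. This completes Part~A.

\medskip
\noindent\textbf{Part B.} Suppose that (i) holds. Replacing $\nu$ by $\min\{\nu,m-2\}$, we may use Lemma~\ref{normal}. Let $\xi_i^*$ be the coordinates of a bounded trajectory with $y_i^*-y_j^*=O(\psi)$. They are bounded and satisfy (\ref{nf}) with a bounded signal $w_i^*$ in place of $g_iu_i+\gamma_i$.

\textit{B1) Reduction to one good trial.} An agent changes its control law at most $m+2$ times per epoch. Under each law, Lemma~\ref{funnel} and the failure tests keep its variables in a compact subset of the domain of that law. So the closed loop has a unique solution on $[0,\infty)$, and all signals are bounded on bounded intervals.

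If agent $j$ fails in epoch $k$, then $y_j>k+2$ at the midpoint of its alarm. Every agent that measures $y_j$ therefore fails in epoch $k$ as well. It follows that the agents of a strongly connected component fail in the same epochs, and begin their trials at the same times with the same list.

We prove by induction over $\Cc_1,\Cc_2,\dots$ that each component makes finitely many trials. This suffices, because (\ref{guard}) then holds for all large $t$, which gives boundedness and, by (\ref{graph}), $y_i-y_j=O(\psi)$.

Let $\Cc$ be a component and $\Uc$ the union of the earlier ones. By the induction hypothesis, the agents of $\Uc$ follow bounded trajectories whose outputs differ by $O(\psi)$. We construct one candidate for each $i\in\Cc$ such that a trial with these candidates never fails if it begins late enough. If $\Cc$ made infinitely many trials, these candidates would be tried at arbitrarily late times, which is a contradiction. All estimates below hold up to the first failure in $\Cc$ during the trial and are independent of its starting time.

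\textit{B2) Choice of $h$.} By Lemma~\ref{funnel}, $|x_{i,p}|<1$ when this coordinate is released. For $p<m$, the integral of $|x_{i,p+1}|$ over its own steering phase is at most $h/m$, and over the rest of Step~2 it is at most $4h$. So $x_{i,p}$ changes after its release by at most
\[
h\Big(5|g_{i,p}|+2\max_{|\bar x_{i,p}|\leq2}|f_{i,p}|+2\|\tau\|\Big).
\]
This also holds for $p=m$, since then $u_i=0$. Choose a common $h$ that makes all these bounds less than one. No released coordinate then reaches magnitude $2$. On $[T-h,T]$ we have $u_i=0$ and $|x_i|\leq2$, and hence $|\xi_i(T)|\leq C_0$ for a constant $C_0$.

\textit{B3) Choice of $\K_1$.} We claim that there are a row vector $K$, a compensator $\K_1$ common to $\Cc$, and $R_1\geq C_0+1$ with the following property. Suppose that on $[T,T']$, for $i\in\Cc$,
\begin{equation}\label{ideal}
\dot{\hat\xi}_i=(A-b_mK)\hat\xi_i+\kappa(y_i)+d_i+b_{r+1}\rho_i+b_m(c_i+w_i),\qquad y_i=\hat\xi_{i,1},
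\end{equation}
where $c_i=\K_1[e_i]$ and
\begin{equation}\label{small}
|\hat\xi_i(T)|\leq C_0+1,\qquad|\rho_i|\leq\psi_T,\qquad|w_i|\leq1.
\end{equation}
Then $|\hat\xi_i|$, $|z_i|$, and $|e_i|/\psi_T$ are at most $R_1$ on $[T,T']$.

To prove the claim, we define a reference value $\av{a}$ of a family $(a_i)$ in two cases.

\textit{C1:} $\Cc=\Cc_1$. Put $\av{a}=\sum_{i\in\Cc}\pi_ia_i$ and $\mathcal W=\{a:\av{a}=0\}$. Since $\av{e}=0$ and the compensators are identical and start together, $\av{c}=0$.

\textit{C2:} $\Cc\neq\Cc_1$. Take $K=0$, let $\mathcal W$ be the whole space, fix $j_0\in\Uc$, and put $\av{a}=a_{j_0}$. By (\ref{nf}), equation (\ref{ideal}) holds for $j_0$ with $\hat\xi_{j_0}=\xi_{j_0}$, $\rho_{j_0}=c_{j_0}=0$, and a bounded $w_{j_0}$. Again $\av{c}=0$.

In both cases, take $F,G,H,\Gamma$ from Lemma~\ref{loop} with $M=L_\Cc$ and order $m$, and set
\[
\varepsilon_i=\hat\xi_i-\xi_i^*-\av{\hat\xi-\xi^*}.
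\]
The disturbances $d_i$ cancel, and $\dot\varepsilon_i=A\varepsilon_i+b_mc_i+p_i$ with
\begin{align*}
p_i={}&\kappa(y_i)-\av{\kappa(y)}-\kappa(y_i^*)+\av{\kappa(y^*)}+b_{r+1}(\rho_i-\av{\rho})\\
&+b_m\big(w_i-w_i^*-\av{w-w^*}-K(\varepsilon_i+\xi_i^*-\av{\xi^*})\big).
\end{align*}
Moreover, $y_i-\av{y}=\varepsilon_{i,1}+O(\psi_T)$. Hence $(e_i)_{i\in\Cc}=L_\Cc(\varepsilon_{i,1})_{i\in\Cc}+p_0$ with $p_0=O(\psi_T)$, and these constants do not depend on $K$ or $\lambda_0$. When stacked over $i\in\Cc$, all these signals take values in $\mathcal W$.

Let $E$ be as in Lemma~\ref{loop}. As long as $|y_i|\leq Y$ for all $i\in\Cc$, and because $r+1<m$, there is $\Lambda=\Lambda(Y,K)\geq1$ with
\[
|p_{i,\ell}|\leq\Lambda\psi_T(1+|E|)\quad(\ell<m),\qquad|p_{i,m}|\leq\Lambda(1+\psi_T\lambda^{m-1}|E|).
\]
Thus $|p_{i,\ell}|/(\psi_T\lambda^\ell)\leq\Lambda(1+|E|)/\lambda_0$ for $1\leq\ell\leq m$. Also $|E(T)|\leq|\varepsilon(T)|$. If $\lambda_0\geq2\Gamma\Lambda$, then (\ref{gain}) gives
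\begin{equation}\label{C1}
|E|,\quad|z_i|,\quad|y_i-\av{y}|,\quad|e_i|/\psi_T\ \leq\ C_1,
\end{equation}
where $C_1$ is independent of $Y$, $K$, and $\lambda_0$.

It remains to choose $Y$ and to bound $\av{\hat\xi}$. In case \textit{C2}, $\av{\hat\xi}$ is bounded by hypothesis, and we take $Y>C_0+1+C_1+\sup_{t\geq0}|y_{j_0}|$.

In case \textit{C1}, let $K=K_\omega$ place all eigenvalues of $A-b_mK$ at $-\omega$, with $\omega\geq1$. Averaging (\ref{ideal}) and using $\av{c}=0$ shows that $\av{\hat\xi}$ obeys a linear system with matrix $A-b_mK_\omega$. Its forcing is bounded by a number $B(Y)$ independent of $\omega$ and $\lambda_0$. For $\Omega={\rm diag}(1,\omega^{-1},\dots,\omega^{1-m})$ we have $\Omega(A-b_mK_\omega)\Omega^{-1}=\omega(A-b_mK_1)$. Therefore
\[
|\av{y}|\leq|\Omega\av{\hat\xi}|\leq C'\big(C_0+1+B(Y)/\omega\big),
\]
where $C'\geq1$ depends only on $m$. Take $Y>C'(C_0+2)+C_1$, and then $\omega\geq\max\{1,B(Y)\}$.

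In both cases, finally choose a rational $\lambda_0\geq2\Gamma\Lambda(Y,K)$. By (\ref{C1}), no $|y_i|$ can reach $Y$, so the estimates hold on all of $[T,T']$. Since $|\varepsilon_i|\leq C_1\lambda_0^{m-1}$ and $\av{\hat\xi}$ is bounded, the claim follows.

\textit{B4) Choice of $q$, $P$, $Q$, and $\K_2$.} We now make each agent reproduce (\ref{ideal}). Choose $R_0>R_1+1$ such that $|\xi_i|\leq R_1+1$ implies $|x_i|<R_0$. Let $q=\nu+1$, and let $\eta\in(0,1]$ be a number to be fixed shortly.

Polynomials with rational coefficients are dense in $C^q$ on a cube. Choose $P_i(\bar x_{i,r+2})$ so that $\Delta_i=\varphi_i-P_i$ satisfies the hypothesis of (\ref{Delta}) on $|x_i|\leq R_0$. The function $-K[\xi_{i,1},\dots,\xi_{i,r+1},v_i^T]^T$ is affine in $(x_i,v_i)$; choose $Q_i$ within $\eta$ of it on $|x_i|,|v_i|\leq R_0$. Define
\[
\rho_i=P_i(x_i)-v_{i,1},\qquad\hat\xi_i=\big[\xi_{i,1},\dots,\xi_{i,r+1},\ v_{i,1}+\Delta_i,\ \dots,\ v_{i,q}+\Delta_i^{(\nu)}\big]^T.
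\]
Then $\xi_i-\hat\xi_i=[0,\dots,0,\rho_i,\dots,\rho_i^{(\nu)}]^T$, and (\ref{run}) gives (\ref{ideal}) with $w_i=Q_i+K\hat\xi_i+\Delta_i^{(q)}$.

In the rest of this step, $C$ denotes constants independent of $\eta$ and $\mu$. On $[T-h,T]$, the $q$th derivative of $P_i(x_i(t))$ is bounded by $C$. By Rolle's theorem, each derivative of order below $q$ of the interpolation error vanishes somewhere in $[T-(q-1)/\mu,T]$. Successive integration gives
\begin{equation}\label{init}
|\rho_i^{(j)}(T)|\leq C\mu^{j-q},\qquad0\leq j<q.
\end{equation}
Consider an interval $[T,T']$ on which
\begin{equation}\label{region}
|x_i|,\ |v_i|,\ |z_i|\leq R_0\qquad\text{for all }i\in\Cc.
\end{equation}
There $\rho_i^{(q)}=g_iu_i+\gamma_i-\Delta_i^{(q)}-\dot v_{i,q}$, so (\ref{Delta}) gives $|\rho_i^{(q)}-g_iu_i|\leq C(1+\eta|u_i|)$.

Take the matrices of $\K_2$ from Lemma~\ref{loop} with the scalar $M=|g_i|$ and order $q$, and multiply $G$ by the sign of $g_i$. For large $\mu$, the lemma applies to $\varepsilon_\ell=\rho_i^{(\ell-1)}/g_i$, $1\leq\ell\leq q$. Together with (\ref{init}) it gives
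\[
\|E\|+\|\zeta_i\|\leq C\mu^{-q}(1+\eta\|u_i\|).
\]
Since $u_i=\mu^qH\zeta_i$, we get $\|u_i\|\leq C(1+\eta\|u_i\|)$. For small $\eta$, therefore,
\[
\|u_i\|+\|\zeta_i\|\leq C,\qquad|\rho_i^{(j)}|\leq C\mu^{j-q}\psi_T^{1-j/q}\quad(j<q),\qquad|\Delta_i^{(j)}|+|w_i|\leq C\eta\quad(j\leq q).
\]
Now fix $\eta$ small and $\mu\geq q/h$ large, so that these bounds and (\ref{init}) give $|\rho_i|\leq\psi_T$, $|w_i|\leq1$, and $|\rho_i^{(j)}|,|\Delta_i^{(j)}|\leq1$ for $j<q$. Then (\ref{small}) holds on $[T,T']$.

\textit{B5) The trial never fails.} At time $T$ we have $|x_i|\leq2$, $z_i=0$, and $|v_i|\leq C_0+2$, so (\ref{region}) holds strictly. On any interval $[T,T']$ on which (\ref{region}) holds, B3 and B4 give $|\hat\xi_i|,|z_i|\leq R_1$. Hence $|\xi_i|,|v_i|\leq R_1+1$, and (\ref{region}) again holds strictly. By continuity it holds throughout, together with $|e_i|\leq R_1\psi_T$ and the bound on $\zeta_i$.

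Choose $R$ larger than all these bounds. Then (\ref{guard}) is never violated. The outputs of $\Cc$ stay below $R_0$ in magnitude and those of $\Uc$ are bounded, so no agent of $\Cc$ sees $|y_j|\geq k+2$ if the trial begins late enough. There is thus no first failure, and the proof is complete. \hfill$\blacksquare$

\medskip
The theorem gives a sharp replacement for the statement in \cite{source}. Under condition (i), exact feasibility also reduces to a test on differences of disturbances.

\begin{Cor}\label{cor}
(a) For any agents (\ref{agent}), any graph with a spanning tree, any initial state, and any $\tau\in W^{m-1}$, the algorithm attains the control objective with $y_i-y_j=O(\psi)$. Whatever the agents, no controller attains the objective for all $\tau\in W^{m-2}$.

(b) In the setting of Lemma~\ref{normal}, $\tau$ is exactly feasible if and only if for each $i$ there are $D_{i,2},\dots,D_{i,m}\in W^1$ such that, with $D_{i,1}=0$,
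\[
\dot D_{i,\ell}=D_{i,\ell+1}+d_{i,\ell}-d_{1,\ell},\qquad\ell=1,\dots,m-1.
\]
\end{Cor}

\textit{Proof.} Part (a) combines Proposition~\ref{pro} and Theorem~\ref{main}. For necessity in (b), take $D_i=\xi_i-\xi_1$ on a bounded trajectory with equal outputs and use (\ref{nf}). For sufficiency, Lemma~\ref{funnel} with $\ell=1$ and a constant reference provides a bounded trajectory of agent~1. Then $\xi_i=\xi_1+D_i$ satisfies the first $m-1$ equations of (\ref{nf}), and the last equation defines a bounded $u_i$. By uniqueness of solutions of (\ref{nf}), $x_i=\Phi_i^{-1}(t,\xi_i)$ is the corresponding solution of (\ref{agent}). \hfill$\blacksquare$

\begin{Rem}
The rate $\psi$ may be very slow, but feasibility with no specified rate is not enough. Take two double integrators with $\tau_{1,1}=\dot\varpi$ and $\nu=0$, and a causal controller that succeeds for all exactly feasible disturbances. Choose the burst lengths in stages, with $\delta_k=1/j$ in stage $j$. If a stage lasted forever, $\tau$ would lie in $W^1$ and the controller would reach consensus. By (\ref{test}), $|u_1-u_2|$ must therefore exceed a fixed multiple of $j$ during some burst; start the next stage after that burst. The resulting input is unbounded. Yet $\varpi\to0$, so zero input from the zero state attains the objective.
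\end{Rem}

\begin{Rem}
The algorithm is meant to establish solvability. Its search can produce very large transients, and it assumes exact measurements. Its gains contain $1/\psi_T$, which grows without bound like $1/\varepsilon(t)$ in \cite{source}, although all states and inputs remain bounded. For disturbances that are not $\psi$-feasible, we claim only that solutions exist for all time.
\end{Rem}

\section{Illustrative examples}
The examples are analytical; no simulations are reported.

\textbf{Example 1:} Let $m=2$, which covers the vessel model and the second example of \cite{source}. Condition (i) holds for all agents and all bounded disturbances. By Corollary~\ref{cor}, $\tau$ is exactly feasible if and only if all differences $\tau_{i,1}-\tau_{j,1}$ lie in $W^1$. So the algorithm reaches consensus with bounded signals when the agents share an arbitrary bounded measurable mismatched disturbance, on top of individual mismatched disturbances in $W^1$ and arbitrary bounded matched ones.

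Suppose that the shared disturbance is $\dot\varpi$, with $\nu=0$ in (\ref{burst}). On every bounded trajectory $y_i-\varpi\in W^2$. By (\ref{test}), no output can then converge to a reference in $W^2$, in particular to a constant. The agents can agree with one another, but not by tracking references of the kind generated in \cite{source}.

\textbf{Example 2:} In the second example of \cite{source}, $f_{i,1}=\theta_i\cos y_i$ with distinct $\theta_i$. Add one integrator at each input, so that $m=3$. The differences $f_{i,1}-f_{j,1}$ are not affine, so $r^*=0$, and three regimes occur. For $\nu\geq2$, every disturbance is exactly feasible and the algorithm succeeds. For $\nu=1$, some disturbances make the objective unattainable, and the algorithm succeeds for all $\psi$-feasible ones. For $\nu=0$, every causal controller fails for some exactly feasible disturbance. If instead the $\theta_i$ are equal, then $r^*\geq1$, and the algorithm succeeds for all bounded $\psi$-feasible disturbances whatever the other gains and nonlinearities are.

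From order four on, the obstruction arises even among identical agents. For $m=4$, unit gains, $f_{i,2}=x_{i,2}^2$, and all other $f_{i,\ell}=0$, no affine change of coordinates removes the square. Hence $r^*=1$, and condition (i) fails for $\nu=0$.

\section{Conclusion}
For strict-feedback agents of order $m$ with smooth nonlinearities and nonzero constant gains, consensus with bounded signals can be reached causally for every exactly feasible disturbance in $W^\nu$ if and only if $r^*+\nu\geq m-2$. When the inequality fails, neither a model, central coordination, nor measurement of the disturbances helps. When it holds, local states and neighbors' outputs suffice on any fixed graph with a spanning tree, given a common clock, distinct labels, and growing gains. It remains open whether the clock and the labels can be removed, and whether the same condition governs switching graphs.

\begin{thebibliography}{19}
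\bibitem{nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol. 3, 1983.
\bibitem{chen} W. Chen, X. Li, W. Ren, and C. Wen, ``Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{wang19} G. Wang, ``Distributed control of higher-order nonlinear multi-agent systems with unknown non-identical control directions under general directed graphs,'' \emph{Automatica}, vol. 110, 2019.
\bibitem{estrada} A. Estrada and L. Fridman, ``Quasi-continuous HOSM control for systems with unmatched perturbations,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{wanglilam} X. Wang, S. Li, and J. Lam, ``Distributed active anti-disturbance output consensus algorithms for higher-order multi-agent systems with mismatched disturbances,'' \emph{Automatica}, vol. 74, 2016.
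\bibitem{stoorvogel} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.
\bibitem{edge} J. G. Lee, T. Berger, S. Trenn, and H. Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one,'' arXiv:2110.05330, 2021.
\bibitem{source} G. Wang, C. Wang, Z. Ding, and Y. Ji, ``Distributed consensus of nonlinear multi-agent systems with mismatched uncertainties and unknown high-frequency gains (extended version),'' arXiv:2006.00762, 2020.
\bibitem{krener} A. J. Krener and A. Isidori, ``Linearization by output injection and nonlinear observers,'' \emph{Syst. Control Lett.}, vol. 3, 1983.
\bibitem{wieland} P. Wieland, R. Sepulchre, and F. Allg\"ower, ``An internal model principle is necessary and sufficient for linear output synchronization,'' \emph{Automatica}, vol. 47, 2011.
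\bibitem{martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, 1985.
\bibitem{fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{bech} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{bir} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol. 33, 2021.
\bibitem{leetrenn} J. G. Lee and S. Trenn, ``Asymptotic tracking via funnel control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{seo} J. H. Seo, H. Shim, and J. Back, ``Consensus of high-order linear systems using dynamic output feedback compensator: Low gain approach,'' \emph{Automatica}, vol. 45, 2009.
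\bibitem{grip} H. F. Grip, A. Saberi, and A. A. Stoorvogel, ``Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: Homogeneous, heterogeneous, and nonlinear,'' \emph{Automatica}, vol. 54, 2015.
\bibitem{leeshim} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol. 117, 2020.
\bibitem{ren} W. Ren and R. W. Beard, \emph{Distributed Consensus in Multi-vehicle Cooperative Control}. London: Springer, 2008.
\end{thebibliography}
\end{document}
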